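# Fixed-Time Control of Linear Systems under Input Constraints via Order-Optimal Multi-rate Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many input updates a multi-rate controller needs in one planning period $T$, in the worst case, when the plant is linear time-invariant and the input set is compact, convex and symmetric. Suppose the plant has order $n$, and its poles of modulus greater than $\omega$ lie in a fixed double sector around the real axis. We construct a schedule of $O((n+\omega T)/\sqrt\varepsilon)$ updates on which held inputs recover the largest fixed-time domain of attraction of the origin, up to scaling by $1-\varepsilon$. For real poles the count is $O(n/\sqrt\varepsilon)$, whatever the period and the time scales. The bound is sharp in the worst case, and no linear input parametrization improves its first term. We then treat compact convex safe sets. Any achievable periodic safety specification is met, with the input and safe sets enlarged by $1+\varepsilon$, by a recursively feasible planner. Its numbers of moves and constraint-checking instants are polynomial in $n+\omega T$, $1/\varepsilon$, and a ratio measuring the asymmetry of the safe set and the reach of the input relative to it.

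## I. Introduction

Many safety-critical tasks require a system to return to a goal set by a deadline, with bounded inputs and without leaving a safe set. Multi-rate architectures divide this work between a slow planner and a fast low-level controller [1], [2]. Garg, Cosner, Rosolia, Ames and Panagou [1] formalized the requirement as *periodic safety* and enforced it through a fixed-time domain of attraction. Their low-level controller is analyzed in continuous time, and in their first simulation it is updated 2000 times per planning period. This raises a basic question: how many updates per period are needed to do almost everything that a continuous-time controller can do?

For one initial state the answer is classical. By Feldbaum's theorem, a controllable single-input plant with real poles is steered time-optimally by an input with at most $n$ constant pieces [3]. However, the switching times move with the initial state. A multi-rate controller runs on a clock fixed in advance, and this is what keeps its planning problem convex.

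For fixed clocks, interior points of the reachable set remain reachable under sufficiently fine sampling [4]. For linear plants, uniform sampling has an error of second order in the step [5], [6], with a constant that grows with the speed of the plant. Nonuniform grids are used in move blocking [7], [8] and diffusing-horizon predictive control [9], and [10] adapts the hold length online. Asymptotically optimal sampling patterns for unconstrained quadratic costs are studied in [11]. Zonoid approximation [12] describes a single-input reachable set with $O(n\log n)$ generators, but these do not correspond to admissible held inputs. To our knowledge, no earlier result gives the optimal number of updates uniformly over the period and the time scales.

In this work, we answer the question for linear time-invariant plants with symmetric compact convex input sets. We assume that each pole lies in a fixed double sector or has modulus at most $\omega$, and we put $\nu=n+\omega T$. There are three contributions.

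First, $O(\nu/\sqrt\varepsilon)$ updates recover the $(1-\varepsilon)$ multiple of the largest fixed-time domain of attraction (Theorem 1). One schedule serves all initial states, input matrices and input sets. For real poles, this is a version of Feldbaum's theorem with a fixed clock.

Second, we include compact convex state constraints (Theorems 2 and 3). With the constraints relaxed by $1+\varepsilon$, a planner of size polynomial in $\nu$, $1/\varepsilon$ and a geometric ratio $\beta$ achieves periodic safety whenever any controller does.

Third, we show that the count in Theorem 1 is optimal in the worst case. For real poles, no linear input parametrization has a better order, and uniform sampling admits no such bound (Theorem 4).

The main tool is a weighted Bernstein inequality for vector-valued exponential sums (Lemma 4). It is related to the inequalities of Newman [13] and of Borwein and Erdélyi [14]. The annihilating functions in its proof follow an idea from Müntz approximation and parabolic control [15], [16].

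*Notation:* The Minkowski sum is $\oplus$, the difference set of $\mathcal K$ is $\mathcal K-\mathcal K$, and $\sigma_{\mathcal K}$ is its support function. For the input set $\mathcal U$ and $v\in\mathbb C^m$ we write $\|v\|=\max_{u\in\mathcal U}|u^\top v|$ and $\|f\|_1=\int_0^T\|f(t)\|dt$. The gauge of $\mathcal U$ is $|\cdot|_{\mathcal U}$. The positive constants $c,C$ may change from line to line and depend only on the number $q$ in Assumption 1.

## II. Problem formulation

We introduce the plant, the objective and the sets to be approximated.

**System Model:** Consider
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m,\tag{1}$$
where $\mathcal U=-\mathcal U$ is compact and convex, and inputs are measurable. The period $T>0$ is given. This is the type of model used by the planner in [1]; the nonlinear plants of [1] are not treated here. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, with multiplicity.

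**Assumption 1.** For some $q,\omega\ge0$, each $\lambda_j$ satisfies $|\operatorname{Im}\lambda_j|\le q|\operatorname{Re}\lambda_j|$ or $|\lambda_j|\le\omega$. We put $\nu=n+\omega T$.

**Remark 1.** For fixed $q$, every matrix satisfies this for some $\omega$, and only lightly damped modes force $\omega>0$. Integrators, repeated poles and arbitrarily fast stable or unstable real poles are all allowed with $q=\omega=0$. The assumption is in force throughout Sections III and IV.

**Definition 1 (Periodic safety [1]).** A set $\mathcal X_T\subset\mathcal X$ is periodically safe with respect to $\mathcal X$ if every closed-loop trajectory starting in $\mathcal X_T$ stays in $\mathcal X$ and lies in $\mathcal X_T$ at all multiples of $T$.

**Definition 2 (Schedule).** A schedule $\pi$ is a partition of $[0,T]$ into finitely many intervals, called cells. An input is *held on* $\pi$ if it is constant on each cell.

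With $u$ ranging over inputs with values in $\mathcal U$, define
$$\mathcal R=\Big\{-\int_0^Te^{-At}Bu(t)\,dt\Big\},\qquad \mathcal F=e^{AT}\mathcal R.\tag{2}$$
Both sets are compact, convex and symmetric. The set $\mathcal R$ consists of the states that can be steered to the origin within time $T$. It therefore contains every fixed-time domain of attraction of the origin with time $T$, in the sense of [1]. The set $\mathcal F$ consists of the states reachable from the origin in one period. We write $\mathcal R_\pi$ for the part of $\mathcal R$ obtained with inputs held on $\pi$.

## III. Multi-Rate Control

In this section, we describe the planner and then the update schedule.

### A. High-level planning

Fix $\varepsilon\in(0,1)$, a schedule $\pi$ and a refinement $\pi'$ of it. At each time $iT$ the planner finds a solution of
$$\begin{aligned}&\dot z=Az+Bv,\quad z(0)=x(iT),\quad z(T)\in\mathcal X_T,\\&v\text{ is held on }\pi,\quad v(t)\in(1+\varepsilon)\mathcal U,\\&z(t)\in(1+\varepsilon/2)\mathcal X\ \text{ at the cell endpoints of }\pi',\end{aligned}\tag{3}$$
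and the low level applies $u(iT+t)=v(t)$. Any cost may be used to choose among the solutions. For polytopic sets, (3) is a finite system of linear constraints with $m$ unknowns per cell of $\pi$.

### B. Low-level update schedule

Put $\Omega_0=8\nu/T$ and $\mu_j=\max\{|\lambda_j|,\Omega_0\}$, and define
$$\tau(\Omega)=\sum_{j=1}^n\min\Big\{\frac1{\mu_j},\frac{\mu_j}{\Omega^2}\Big\}.\tag{4}$$
Up to a constant factor, this is the group delay at frequency $\Omega$ of the all-pass filter with poles $-\mu_j$.

Let $d(t)=\min\{t,T-t\}$ and $t_k=2^{-k}T$. For $k\ge1$, the *level* $L_k=\{t\in[0,T]:t_{k+1}\le d(t)\le t_k\}$ consists of two intervals of length $t_k/2$. Let $\Omega_k$ be the least $\Omega\in\{\Omega_0,2\Omega_0,4\Omega_0,\dots\}$ with
$$\tau(\Omega)\le c_0t_k\min\{1,t_k\Omega\},\tag{5}$$
where $c_0$ is fixed after Lemma 2. Define
$$h_k=\sup_{l\ge1}2^{-|k-l|/2}\,t_l\Omega_l,\qquad\text{so that}\qquad h_k\le2^{|k-l|/2}h_l.\tag{6}$$

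The schedule $\pi_\varepsilon$ uses $\eta=c_1\sqrt\varepsilon$, where $c_1\le1$ is fixed in the proof of Theorem 1. Call level $k$ *active* if $h_k>\eta^4$. Divide each interval of an active level into
$$p_k=\big\lceil(h_k+h_k^{1/4})/\eta\big\rceil$$
equal cells. Each maximal interval that remains is a single cell. The schedule depends on the plant only through $q$, $\omega$ and the moduli of the poles.

## IV. Closed-loop Properties

The analysis has three parts.

- **A.** We show that $h_k$ bounds the oscillation of the plant modes on $L_k$, and that $\sum_kh_k=O(\nu)$.
- **B.** We deduce that inputs held on $\pi_\varepsilon$ recover $(1-\varepsilon)\mathcal R$.
- **C.** We build a finer schedule that respects state constraints, and prove recursive feasibility and periodic safety.

Call a scalar or vector function $f$ *modal* if $\prod_j(D+\lambda_j)f=0$, where $D=d/dt$. Modal functions are entire, and their translates are modal. The entries of $e^{-At}$ are modal. The levels and $\pi_\varepsilon$ are symmetric under $t\mapsto T-t$, so the estimates below also hold when $f(T-\cdot)$ is modal. This covers the entries of $e^{At}$.

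### A. Oscillation of the Plant Modes

**Lemma 1.** For $0<\alpha\le1$, we have $\sum_kh_k^\alpha\le C_\alpha\nu$, where $C_\alpha$ depends only on $\alpha$ and $q$.

*Proof.* By (6), it suffices to bound $\sum_k(t_k\Omega_k)^\alpha$. The terms with $\Omega_k=\Omega_0$ belong to a geometric series with sum at most $C_\alpha\nu^\alpha$.

Now fix $\Omega=2^i\Omega_0$ and put
$$M_i=\Omega\tau(\Omega)=\sum_j\min\{\Omega/\mu_j,\mu_j/\Omega\}.$$
If $\Omega_k=2\Omega$, then (5) fails at $\Omega$, and so $t_k\Omega\le C(M_i+M_i^{1/2})$. These indices $k$ contribute at most $C_\alpha(M_i^\alpha+M_i^{\alpha/2})$. Both powers are subadditive, and for each $j$ the resulting sum over $i$ is bounded by two geometric series. The total is at most $C_\alpha n$. ∎

Put $\kappa=1/(2+2q)$. For $\Omega\ge\Omega_0$, let $\Gamma_\Omega$ be the pair of rays $z=\kappa\rho\pm i(\Omega+\rho)$, $\rho\ge0$. Every $z$ with $|\operatorname{Im}z|\ge\Omega_0$ and $|\operatorname{Re}z|\le\kappa|\operatorname{Im}z|$ satisfies
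$$|z-\lambda_j|\ge c(|z|+|\lambda_j|).\tag{7}$$
Indeed, either $\lambda_j$ lies in the sector of Assumption 1, whose angle with $z$ is bounded below, or $|\lambda_j|\le\omega\le|z|/8$.

**Lemma 2.** There is $C_1\ge1$, depending only on $q$, with the following property. For each $\Omega\ge\Omega_0$, some finite complex measure $\gamma$ on $[0,T/2]$ has a Laplace transform $G$ such that

1. $G$ is divisible by $\prod_j(z-\lambda_j)$;
2. $|G|\le1$ on the imaginary axis;
3. $|G(z)|\ge e^{-C_1\tau(\Omega)|z|}$ on $\Gamma_\Omega$.

*Proof.* Let $S(z)=(1-e^{-z})/z$. The inequality $1/\sin^2x\ge1/x^2+1/3$ gives
$$|S(iy)|^2\le(1+y^2/12)^{-1}.\tag{8}$$
Take $G=\prod_jG_j$, where
$$G_j(z)=\begin{cases}\Big(1-\dfrac z{\lambda_j}\Big)S\Big(\dfrac{4z}{\mu_j}\Big),&\mu_j>\Omega,\\[2ex]\dfrac{z-\lambda_j}{z+2\mu_j}\Big(1-\dfrac{S(2z/\mu_j)^2}{S(-4)^2}\Big),&\mu_j\le\Omega.\end{cases}$$
In the first case $\mu_j=|\lambda_j|$. In the second, the bracket vanishes at $-2\mu_j$. Thus each $G_j$ is the transform of a measure on $[0,4/\mu_j]$ and vanishes at $\lambda_j$. Since $\sum_j4/\mu_j\le T/2$, this gives the support and property 1.

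For property 2, write $z=i\mu_jy$. A conjugate pair satisfies $|z-\lambda_j||z-\bar\lambda_j|\le\mu_j^2(1+y^2)$. So in bounding the product we may replace each $|z-\lambda_j|$ by $\mu_j\sqrt{1+y^2}$. By (8), factors of the first kind are then at most 1. By (8) and $S(-4)^2>100$, factors of the second kind are at most
$$\sqrt{\frac{1+y^2}{4+y^2}}\Big(1+\frac1{4+y^2}\Big)\le1.$$

For property 3, let $z\in\Gamma_\Omega$, and suppose first that $\mu_j>\Omega$. The function $S$ has no zero in the disc of radius 5. If $|4z/\mu_j|>5$, then $|z|>5\Omega/4$, which forces $\operatorname{Re}z\ge c|z|$. In either case $|S(4z/\mu_j)|\ge c/(1+|z|/\mu_j)$, and (7) gives $|G_j(z)|\ge c$. Also $|G_j(z)-1|\le C|z|/\mu_j$ when $|z|\le\mu_j$. Hence $|G_j(z)|\ge e^{-C|z|/\mu_j}$.

If $\mu_j\le\Omega$, then $|z|\ge\mu_j$. Using (7) and $|S|\le1$ in the right half-plane, we get $|G_j(z)|\ge c$. Also $|G_j(z)-1|\le C\mu_j/|z|$. Hence $|G_j(z)|\ge e^{-C\mu_j/|z|}\ge e^{-C|z|\mu_j/\Omega^2}$. Multiplying these bounds proves property 3. ∎

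We now fix $c_0=\kappa/(64C_1)$ in (5).

**Lemma 3.** Let $f$ be modal, and let $\zeta\in\mathbb C$ be within distance $c_0t_k$ of $L_k$. Then
$$\|f(\zeta)\|\le C\sqrt{h_k/t_k}\;e^{h_k}\Big(\int_{L_1\cup\dots\cup L_{k+1}}\|f\|^2\Big)^{1/2}.$$

*Proof.* It suffices to treat the scalar functions $u^\top f$ with $u\in\mathcal U$, so assume that $f$ is scalar. Put $\Omega=\Omega_k$, $\tau=\tau(\Omega)$ and $t=t_k/8$. Translate $L_1\cup\dots\cup L_{k+1}$ to $[0,b]$, and normalize $\int_0^b|f|^2=1$. Then $b>T/2$, $t\le\operatorname{Re}\zeta\le b-t$, and both $|\operatorname{Im}\zeta|$ and $C_1\tau$ are at most $\kappa t/8$.

For $z\notin\{\lambda_j\}$, let $f_z$ be the unique modal solution of $(D+z)f_z=f$. It is rational in $z$, is $O(1/|z|)$ at infinity, and satisfies
$$f_z(r)=e^{-zr}f_z(0)+\int_0^re^{-z(r-s)}f(s)\,ds.$$
Integrate this against the measure $\gamma$ of Lemma 2, which annihilates modal functions. We obtain $G(z)f_z(0)=-\int_0^{T/2}K_z(s)f(s)\,ds$, where $K_z$ has Laplace transform $w\mapsto(G(w)-G(z))/(z-w)$. For $\operatorname{Re}z>0$, Plancherel's theorem gives
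$$\int|K_z|^2=\frac1{2\pi}\int\frac{|G(iy)-G(z)|^2}{|z-iy|^2}\,dy\le\frac{1-|G(z)|^2}{2\operatorname{Re}z}.$$
The inequality holds because, under the Poisson measure at $z$, the function $G(iy)$ has mean $G(z)$ and modulus at most 1. On $\Gamma_\Omega$, property 3 and $e^x-1\le xe^x$ therefore give
$$|f_z(0)|\le C\sqrt\tau\,\big(1+\sqrt{\Omega/\rho}\big)\,e^{C_1\tau|z|}.\tag{9}$$

Next, put $\hat f(z)=\int_0^be^{zr}f(r)\,dr=e^{zb}f_z(b)-f_z(0)$, and apply Fourier inversion along the imaginary axis. For $|z|\ge\Omega$, move the term containing $f_z(0)$ to $\Gamma_\Omega$ and the term containing $f_z(b)$ to $-\Gamma_\Omega$. No pole is crossed, by (7), and the connecting segments at infinity contribute nothing. With all paths oriented upwards,
$$2\pi i\,f(\zeta)=\int_{-i\Omega}^{i\Omega}\hat f(z)e^{-z\zeta}dz-\int_{\Gamma_\Omega}f_z(0)e^{-z\zeta}dz+\int_{-\Gamma_\Omega}f_z(b)e^{z(b-\zeta)}dz.$$
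This holds for $\zeta\in(0,b)$, and extends analytically to the point under consideration.

The first integral is at most $C\sqrt\Omega\,e^{t\Omega}$, by the Cauchy–Schwarz inequality and Plancherel's theorem. On $\Gamma_\Omega$ we have $|z|\le\Omega+2\rho$, and so $e^{C_1\tau|z|}|e^{-z\zeta}|\le e^{t\Omega-\kappa t\rho/2}$. By (9) and then (5), the second integral is at most
$$Ce^{t\Omega}\sqrt\tau\,\big(1/t+\sqrt{\Omega/t}\big)\le C\sqrt\Omega\,e^{t\Omega}.$$
The third is bounded in the same way using $f(b-\cdot)$, since the numbers $-\lambda_j$ also satisfy Assumption 1. Finally, $t_k\Omega\le h_k$. ∎

The next lemma removes the exponential factor and sums over all levels. Put
$$\ell_k=\frac{t_k}{1+h_k},\qquad w_k=\max\{1,h_k^{-1/2}\},\qquad a_{k,j}=\ell_k^{\,j}\int_{L_k}\|f^{(j)}\|.$$

**Lemma 4.** Every real modal $f$ satisfies
$$\sum_kw_k\,(a_{k,0}+a_{k,1}+a_{k,2})\le C\|f\|_1.\tag{10}$$

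*Proof.* Define $b_k\ge0$ by $b_k^2=\ell_k\int_{L_1\cup\dots\cup L_{k+1}}\|f\|^2$. On $L_l$ we have $\|f\|\le2(a_{l,0}+a_{l,1})/\ell_l$, so $\int_{L_l}\|f\|^2\le2(a_{l,0}+a_{l,1})^2/\ell_l$. For $l\le k+1$, (6) gives $\ell_k/\ell_l\le C2^{-(k-l)/2}$. Therefore
$$\sum_kb_k\le C\Big(\|f\|_1+\sum_ka_{k,1}\Big)<\infty.\tag{11}$$

For measurable $u:L_k\to\mathcal U$, put $F(\zeta)=\int_{L_k}u(s)^\top f(s+\zeta)\,ds$. The supremum of $\ell_k^j|F^{(j)}(0)|$ over $u$ equals $a_{k,j}$. On the disc $|\zeta|\le r=c_0t_k$, Lemma 3 gives
$$|F(\zeta)|\le C\sqrt{h_k}\,e^{2h_k}b_k.\tag{12}$$
On the real diameter, $|F|\le a_k^*:=a_{k-1,0}+a_{k,0}+a_{k+1,0}$, where $a_{0,0}=0$.

Let $K$ be large, and put $H=2K(1+h_k)$ and $M=a_k^*+e^{-K}b_k$. Then $|F|\le M$ on the diameter and $|F|\le e^HM$ on the disc. In either half-disc, the harmonic measure of the arc at $\zeta$ is at most $2|\zeta|/r$. The maximum principle for $\log|F|$ (the two-constants theorem [17]) gives $|F(\zeta)|\le Me^{2H|\zeta|/r}$. Cauchy's estimate on $|\zeta|=r/H$ now yields
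$$a_{k,1}+a_{k,2}\le CK^2\big(a_k^*+e^{-K}b_k\big).$$
Sum over $k$ and use (11). For $K$ large enough, depending only on $q$, the term $\sum_ka_{k,1}$ on the right is absorbed by the left side. Thus
$$\sum_k(a_{k,0}+a_{k,1}+a_{k,2}+b_k)\le C\|f\|_1.$$
This handles the levels with $h_k\ge1$. For $h_k<1$, Cauchy's estimate and (12) give $w_ka_{k,j}\le Cb_k$ for $j=0,1,2$. ∎

### B. Fixed-Time Domain of Attraction

The *loss* of $f$ on a cell $J$ is $\int_J\|f\|-\|\int_Jf\|$. The following estimate is a local form of the second-order accuracy of held inputs [5].

**Lemma 5.** Divide an interval $I$ into cells of equal length $\Delta$. For real $f\in C^2$, the total loss is at most $4\Delta^2\big(|I|^{-1}\int_I\|f'\|+\int_I\|f''\|\big)$.

*Proof.* Choose $\psi$ with $\psi''=\|f''\|$. Then $\chi=\|f\|+\psi=\max_{u\in\mathcal U}(u^\top f+\psi)$ is convex. If $s$ is the midpoint of a cell $J$, then $\|\int_Jf\|\ge\Delta\|f(s)\|-\Delta^2\int_J\|f''\|$. Since $\psi$ is convex,
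$$\int_J\|f\|-\Delta\|f(s)\|\le\int_J\chi-\Delta\chi(s).$$
The right side is at most $\Delta^2$ times the increase of $\chi'$ across $J$. These increases sum to at most $2\sup_I\|f'\|+\int_I\|f''\|$. Finally, $\sup_I\|f'\|\le|I|^{-1}\int_I\|f'\|+\int_I\|f''\|$. ∎

**Theorem 1.** Let Assumption 1 hold and $0<\varepsilon<1$. The schedule $\pi_\varepsilon$ has at most $C\nu/\sqrt\varepsilon$ cells. For every $B$ and every symmetric compact convex $\mathcal U$,
$$(1-\varepsilon)\mathcal R\subset\mathcal R_{\pi_\varepsilon}\subset\mathcal R.$$
Moreover, every real modal $f$ satisfies
$$\sum_{J\in\pi_\varepsilon}\Big\|\int_Jf\Big\|\ge(1-\varepsilon)\|f\|_1.\tag{13}$$

*Proof.* An active level has $p_k\le2(h_k+h_k^{1/4})/\eta$. By Lemma 1, the active levels contain at most $C\nu/\eta$ cells. The number of remaining cells exceeds the number of these by at most one.

On an active level the cell length is at most $\eta\ell_k\sqrt{w_k}$. By Lemma 5, the loss there is at most $C\eta^2w_k(a_{k,1}+a_{k,2})$. The loss on the remaining cells is at most the sum of $a_{k,0}$ over the inactive levels, and for these $a_{k,0}\le\eta^2w_ka_{k,0}$. By (10), the total loss is at most $C\eta^2\|f\|_1$. Choosing $c_1$ small proves (13).

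For $p\in\mathbb R^n$, take $f(t)=B^\top e^{-A^\top t}p$. Then $\|f\|_1=\sigma_{\mathcal R}(p)$, and the left side of (13) is $\sigma_{\mathcal R_{\pi_\varepsilon}}(p)$. Both sets are compact and convex, so the inclusion follows. ∎

Thus any input with values in $(1-\varepsilon)\mathcal U$ can be replaced by a held input with values in $\mathcal U$ that produces exactly the same state at time $T$.

**Remark 2.** The theorem bounds the number of updates, not the peak update rate. Fast poles still require short cells near the ends of the period.

### C. Recursive Feasibility and Constraint Satisfaction

Theorem 1 does not control the state between planning instants, where a jump of the input may cause overshoot. We therefore average the trajectory over small deformations of time before holding the input. Write $(g*u)(t)=\int_0^tg(t-s)^\top u(s)\,ds$.

**Lemma 6.** Let $0<\delta\le1/(2\nu)$. There are a schedule with at most $C\delta^{-5}$ cells, a linear map $u\mapsto u^\circ$ that preserves constants, and probability measures $P_t$ on $[0,T]$, with $P_T$ concentrated at $T$. They are independent of $B$ and $\mathcal U$ and have the following property. If $u$ has values in $\mathcal U$, then $u^\circ$ is held and has values in $\mathcal U$, and
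$$\Big|(g*u^\circ)(t)-\int(g*u)\,dP_t\Big|\le C\delta\|g\|_1\tag{14}$$
for all $t\in[0,T]$ and all real $g$ with $g(T-\cdot)$ modal.

*Proof.* Normalize $\|g\|_1=1$, and let $a_{k,j}$ refer to $g$.

*Step 1: averaging.* Put $e(t)=t(T-t)/T$. For $|r|\le\delta^2$, the map $\psi_r(t)=t+re(t)$ is an increasing bijection of $[0,T]$. Let $\bar u(t)$ be the mean of $u(\psi_r(t))$ over these $r$. This is the mean of $u$ over a window of half-width $\delta^2e(t)$, so almost everywhere
$$|\bar u'(t)|_{\mathcal U}\le4/(\delta^2d(t)).\tag{15}$$

Fix $t$, and put $\xi=\psi_r(t)-\psi_r(s)$ and $K_r(s)=g(\xi)\psi_r'(s)$. A change of variables gives
$$(g*u)(\psi_r(t))=\int_0^tK_r(s)^\top u(\psi_r(s))\,ds.$$
We have $|e(t)-e(s)|\le d(t-s)\le2d(\xi)$. Hence, by (10) and Lemma 1,
$$\int_0^t\|\partial_rK_r\|\,ds\le2\int_0^Td(\xi)\|g'(\xi)\|\,d\xi+2\le2\sum_k(1+h_k)a_{k,1}+2\le C\nu.$$
Since $K_0(s)=g(t-s)$ and $\nu\delta^2\le\delta$, (14) holds for $\bar u$, with $P_t$ the distribution of $\psi_r(t)$.

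*Step 2: gaps.* Call a level *quiet* if $h_k\le\delta^8$. A *gap* is a maximal open interval covered by quiet levels. Level 1 is not quiet, so each gap lies in one half of $[0,T]$. Lemma 1 with $\alpha=1/8$ shows that at most $C\delta^{-2}$ levels are not quiet. Hence there are at most $C\delta^{-2}$ gaps.

Let $d_-$ and $d_+$ be the infimum and supremum of $d$ on a gap. Let $g^\flat$ equal $g$ on $[\delta^3d_-,T-\delta^3d_-]$ and zero elsewhere. We claim that
$$\int_{\mathbb R}\|g^\flat(\xi+r)-g^\flat(\xi)\|\,d\xi\le C\delta^3\qquad(0\le r\le d_+).\tag{16}$$
By (6), the levels meeting $E=\{\delta^3d_-\le d\le4d_+\}$ have $h_k\le C\delta^6$. So $\int_E\|g\|\le C\delta^3$ by (10). Next, write $d_+=t_k$ with level $k$ quiet. For $l<k$, (6) gives
$$\frac{d_+}{\ell_lw_l}\le2^{l-k}\big(\sqrt{h_l}+h_l\big)\le2\delta^4.$$
So $d_+\int_{d\ge d_+}\|g'\|\le C\delta^4$, again by (10). This bounds the part of (16) over $[2d_+,T-2d_+]$, and the rest is at most $2\int_E\|g\|$. The claim follows.

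Integrating $\|g^\flat(\xi)\|-\|g^\flat(\xi+r)\|$ over a half-line, we also see that $\int_I\|g^\flat\|\le C\delta^3$ for every interval $I$ of length at most $d_+$.

*Step 3: simplifying the input in the gaps.* Let $\hat u=\bar u$ outside the gaps. On a gap with $d_->0$, interpolate the endpoint values affinely in $\log d(t)$. On the gaps adjacent to $0$ and $T$, use the value at the inner endpoint. Then $\hat u$ has values in $\mathcal U$ and still satisfies (15).

Let $t$ lie outside the gaps, and consider $(g*(\hat u-\bar u))(t)$. If $s$ is in an earlier gap and $t-s<\delta^3d_-$, then $s$ is within $\delta^3d_-$ of the end of that gap. In this case $|\hat u(s)-\bar u(s)|_{\mathcal U}\le8\delta$, so all such $s$ together contribute at most $8\delta$. The other points of each gap contribute at most $C\delta^3$, by Step 2. Summing over the gaps shows that (14) holds for $\hat u$ at $t$, with the same $P_t$. This includes $t=0$ and $t=T$.

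For $t$ in the closure of a gap $(t',t'')$, (15) gives
$$(g*\hat u)(t)=\Big(\int_0^{\delta^3d_-}g\Big)^{\!\top}\hat u(t)+(g^\flat*\hat u)(t)+O(\delta).$$
By (16), the second term varies by at most $C\delta^3$ over the gap. Write $\hat u(t)=(1-\theta)\hat u(t')+\theta\hat u(t'')$, where $\theta$ is the interpolation weight, or $\theta=0$ in an end gap. Then (14) holds for $\hat u$ at $t$ once we redefine $P_t=(1-\theta)P_{t'}+\theta P_{t''}$.

*Step 4: holding.* Divide each interval of each non-quiet level into $\lceil\delta^{-3}\rceil$ equal cells. Divide each interior gap into $\lceil1/\delta\rceil$ cells with equal increments of $\theta$, and leave the end gaps whole. This gives at most $C\delta^{-5}$ cells, and on each of them $\hat u$ varies by at most $4\delta$ in the gauge. Let $u^\circ$ be the value of $\hat u$ at the midpoint of the cell. This adds at most $4\delta$ to the error in (14). ∎

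**Theorem 2.** Let Assumption 1 hold and $0<\varepsilon<1$. There is a schedule with at most $C(\nu/\varepsilon)^5$ cells, independent of $B$ and $\mathcal U$, with the following property. Let $x$ be any trajectory of (1), and put $\mathcal H=\operatorname{conv}x([0,T])$. Then some held input with values in $(1+\varepsilon)\mathcal U$ generates a trajectory $\tilde x$ with $\tilde x(0)=x(0)$, $\tilde x(T)=x(T)$ and
$$\tilde x(t)\in\mathcal H\oplus\varepsilon\big((\mathcal H-\mathcal H)\oplus\mathcal F\big)\qquad(0\le t\le T).$$

*Proof.* Take the common refinement of $\pi_{1/2}$ and the schedule of Lemma 6. Let $u$ generate $x$, and let $x^\circ$ be generated by $u^\circ$ from $x(0)$.

For $p\in\mathbb R^n$, write $p^\top x=f+g*u$, where $f(t)=p^\top e^{At}x(0)$ and $g(t)=B^\top e^{A^\top t}p$. Then $\|g\|_1=\sigma_{\mathcal F}(p)$, and $\max f-\min f\le\sigma_{\mathcal H-\mathcal H}(p)+2\sigma_{\mathcal F}(p)$. The scalar case of (13), applied to $f'$ on $\pi_{1/2}$, gives
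$$\int_0^T|f'|\le C\nu\,(\max f-\min f).$$
Since $f=f(0)+f'*1$, we may apply (14) both to $(g,u)$ and to $(f',1)$. As $p$ is arbitrary,
$$x^\circ(t)-\int x\,dP_t\in C\delta\nu\big((\mathcal H-\mathcal H)\oplus\mathcal F\big),$$
and $\int x\,dP_t\in\mathcal H$.

At $t=T$ the free responses cancel, so $x(T)-x^\circ(T)\in C\delta\mathcal F$. By Theorem 1, this error is removed by adding an input held on $\pi_{1/2}$ with values in $2C\delta\,\mathcal U$. At every time, the correction changes the state by an element of $2C\delta\mathcal F$. Taking $\delta=c\varepsilon/\nu$ completes the proof. ∎

We can now state the closed-loop result.

**Theorem 3.** Let Assumption 1 hold and $0<\varepsilon<1$. Let $\mathcal X$ be compact and convex, with $(\mathcal X-\mathcal X)\oplus\mathcal F\subset\beta\mathcal X$ for some $\beta\ge1$. Suppose that from every point of $\mathcal X_T$, some input with values in $\mathcal U$ keeps the state in $\mathcal X$ on $[0,T]$ and ends in $\mathcal X_T$.

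Then there are a schedule $\pi$ and a refinement $\pi'$, with at most $C(\beta\nu/\varepsilon)^5$ and $C(\beta\nu/\varepsilon)^7$ cells respectively, such that (3) is recursively feasible from $\mathcal X_T$. For any choice of its solutions, the input stays in $(1+\varepsilon)\mathcal U$, and $\mathcal X_T$ is periodically safe with respect to $(1+\varepsilon)\mathcal X$.

*Proof.* Let $\pi$ be the schedule of Theorem 2 with accuracy $\varepsilon/(2\beta)$. That theorem makes (3) feasible at every point of $\mathcal X_T$, for any $\pi'$. Every solution returns to $\mathcal X_T$, so recursive feasibility follows by induction.

To obtain $\pi'$, apply Theorem 1 to each cell $J$ of $\pi$ in place of $[0,T]$, with the two accuracies $1/2$ and $\varepsilon'=c\varepsilon/(\beta\nu)$. Take the common refinement. This gives the stated number of cells.

It remains to check safety between the endpoints of $\pi'$. Let $z$ solve (3), and put $y=p^\top z$ and $\mathcal Y=(1+\varepsilon/2)\mathcal X$. On $J$ we have $\ddot z=A\dot z$, so (13) applies to $y'$. The accuracy $1/2$ gives
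$$\int_J|y'|\le C\nu\,\sigma_{\mathcal Y-\mathcal Y}(p)\le C\nu\beta\,\sigma_{\mathcal Y}(p).$$
If $y$ exceeds $\sigma_{\mathcal Y}(p)$ by $a>0$ somewhere in $J$, then the loss of $y'$ on the corresponding cell of $\pi'$ is at least $2a$. Refinement does not increase the total loss, so $2a\le\varepsilon'\int_J|y'|$. For small $c$ this gives $a\le(\varepsilon/4)\sigma_{\mathcal Y}(p)$. Hence $z(t)\in(1+\varepsilon/4)\mathcal Y\subset(1+\varepsilon)\mathcal X$ for all $t$. ∎

**Remark 3.** If $A$ is Hurwitz and the origin is interior to $\mathcal X$, then $\beta$ can be chosen independently of $T$. For other plants it may grow with $T$.

## V. Examples and Lower Bounds

In this section, we show by examples that Theorem 1 has the optimal order. Let $m=1$ and $\mathcal U=[-1,1]$. For a linear space $\mathcal W$ of bounded inputs, let $\mathcal R_{\mathcal W}$ be the part of $\mathcal R$ obtained with admissible inputs from $\mathcal W$. Held inputs, splines with fixed knots and Laguerre expansions all have this form.

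**Theorem 4.** Let $n\ge2$, $T>0$ and $0<\varepsilon\le10^{-3}$.

1. For some plant of order $n$ with real poles, $(1-\varepsilon)\mathcal R\subset\mathcal R_{\mathcal W}$ implies $\dim\mathcal W\ge n/(340\sqrt\varepsilon)$.
2. For every controllable plant with poles $\pm i\omega$, $\omega>0$, any schedule with $(1-\varepsilon)\mathcal R\subset\mathcal R_\pi$ has at least $\omega T/(6\sqrt\varepsilon)$ cells.
3. For every $N$, some second-order plant with real poles has $\varepsilon\mathcal R\not\subset\mathcal R_\pi$ for all uniform schedules with at most $N$ cells.

*Proof.* For a controllable plant, every real scalar modal function has the form $p^\top e^{-At}B$. In parts 1 and 3 we scale time so that $T=1$. Put $\phi_a(\xi)=(\xi-a)e^{-\xi}$. For $1\le a\le2$ we have $\int_0^\infty|\phi_a|\le3$.

*Part 1.* Let $r=\lfloor n/2\rfloor$ and $M=\lfloor(800\varepsilon)^{-1/2}\rfloor$. Take a controllable plant with double poles $\Lambda^j$, $j=1,\dots,r$, and with a pole at $0$ if $n$ is odd. Divide $[1,2]$ into $M$ equal intervals, with midpoints $a_i$, left thirds $E_i^-$ and right thirds $E_i^+$. Define a linear map $\Phi$ from inputs to $r\times M$ matrices: $(\Phi u)_{ji}$ is half the difference between the means of $u$ on $\Lambda^{-j}E_i^+$ and on $\Lambda^{-j}E_i^-$.

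Given a sign matrix $s$, put $f_i(t)=\sum_js_{ji}\Lambda^j\phi_{a_i}(\Lambda^jt)$. For large $\Lambda$, the $j$th term determines the sign of $f_i$ on every set $\Lambda^{-j}E_l^\pm$, and there $|f_i|\ge\Lambda^je^{-2}/(12M)$. Thus $\Phi(\operatorname{sign}f_i)$ agrees with $s$ in column $i$ and vanishes elsewhere.

The assumed inclusion provides $u_i\in\mathcal W$ with $|u_i|\le1$ and $\int f_iu_i=(1-\varepsilon)\int|f_i|$. Hence $\int|f_i|\,|\operatorname{sign}f_i-u_i|\le3r\varepsilon$. In the entrywise $\ell_1$ norm, this gives
$$|\Phi(\operatorname{sign}f_i-u_i)|_1\le\tfrac{3M}2\cdot12e^2M\cdot3r\varepsilon\le r/2.$$
Summing over $i$ shows that every sign matrix is within $\ell_1$ distance $rM/2$ of $\Phi(\mathcal W)$.

We finish with the classical argument for the widths of a cube [18]. An extreme point $Z$ of $\Phi(\mathcal W)^\perp\cap[-1,1]^{r\times M}$ has at least $rM-\dim\mathcal W$ entries equal to $\pm1$. Pairing $Z$ with a matrix of its signs gives $rM-\dim\mathcal W\le rM/2$. Since $r\ge n/3$ and $M\ge\frac12(800\varepsilon)^{-1/2}$, the bound follows.

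*Part 2.* The inclusion gives the inequality in (13) on $\pi$ for $f(t)=\sin(\omega t+\varphi)$. Averaging over $\varphi$ and using (8), we get
$$(1-\varepsilon)T\le\sum_J\Big|\int_Je^{i\omega t}dt\Big|\le\sum_J\frac{|J|}{\sqrt{1+\omega^2|J|^2/12}}.$$
The summand is concave in $|J|$. With $N$ cells, Jensen's inequality gives $\omega^2T^2/(12N^2)\le(1-\varepsilon)^{-2}-1\le3\varepsilon$.

*Part 3.* Take a controllable plant with a double pole $\Lambda$, and let $f(t)=\Lambda\phi_1(\Lambda t)$. Since $\int_0^\infty\phi_1=0$, we have $\sum_J|\int_Jf|\le2\int_{\Lambda/N}^\infty|\phi_1|$. This tends to $0$ as $\Lambda\to\infty$, while $\int_0^1|f|\to2/e$. ∎

Parts 1 and 2, together with Theorem 1, show that the worst-case number of updates under Assumption 1 is $\Theta((n+\omega T)/\sqrt\varepsilon)$, for fixed $q$, $n\ge2$ and $\varepsilon\le10^{-3}$.

The term $\mathcal F$ in Theorem 2 cannot be omitted. Consider $\dot x_1=\Lambda(-x_1-x_2+u)$ and $\dot x_2=-x_2$, with $x(0)=(0,1)$ and $T=1$. The input $u=e^{-t}$ keeps $x_1=0$. Any schedule with $N$ cells has a cell of length at least $1/N$. For held inputs in $[-2,2]$, the difference $x_1-(u-e^{-t})$ tends uniformly to zero on the second half of that cell as $\Lambda\to\infty$. So $\max|x_1|\ge1/(12N)$ for large $\Lamb\!da$. Since $\mathcal F\subset[-1,1]\times\{0\}$, the conclusion of Theorem 2 requires at least $1/(12\varepsilon)$ cells in the worst case.

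## VI. Conclusions

In this paper, we determined the worst-case order of the number of updates needed for near-maximal fixed-time control of linear time-invariant plants with symmetric convex input constraints. The count depends on the order of the plant and on its lightly damped modes, and not on how fast its other modes are. With convex state constraints, we obtained a recursively feasible planner of size polynomial in $\nu$, $\beta$ and $1/\varepsilon$, which achieves periodic safety with constraints relaxed by $1+\varepsilon$. The constants and the exponents in the state-constrained results have not been optimized. Sharp exponents, disturbances and nonlinear plants remain for future work.
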